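\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\Ns}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\dox}{\mathrm{do}(X{=}x)}

\title{A Sampling Proof of Causal Approximation for Image Generation under Unobserved Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal image model must describe both the images that are observed and the images that an intervention would produce. An \emph{unobserved confounder} links the two, and it may be arbitrarily complicated. The Augmented Causal Approximation theorem of Chen, Ruan, and Zhang (2026) says that a confounder with finitely many states suffices, up to any prescribed Wasserstein error. Their proof quantizes a distribution on a space of response functions, using Lusin's theorem and the Borel--Cantelli lemma. This paper gives a short proof with no function space and no sequence of models: draw $d$ independent values of the confounder, and let the new confounder pick one of them uniformly. The probability of each image event becomes a sample mean, and a variance bound finishes the argument. The proof covers the full theorem. It also removes the assumption that the exogenous variables are finite-dimensional, and it gives an explicit $d$ that depends only on the accuracy and the observed domains.
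\end{abstract}

\section{Introduction}\label{sec:intro}
Editing an attribute of an image is a causal operation. When a hidden variable influences both the attribute $X$ and other content of the image $I$, selecting images with $X=x$ and setting $X$ to $x$ lead to different distributions \citep{pearl2000}. Augmented structural causal models (ASCMs) express this distinction by attaching a renderer to a causal model of the attributes \citep{pan2024}. Many ASCMs can explain the same data, so one would like a small family of models that approximates all of them.

When the endogenous variables have finite domains, finitely many response types describe every unit, and the confounder can be made finite with no error \citep{balke1997,zhang2022}. Continuous attributes admit infinitely many types. \citet[Thm.~2.2]{chen2026} showed that a finite confounder still approximates the observational and interventional image distributions simultaneously. This theorem is the basis of their generative model, \textsc{CauVaDE}.

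Their proof, the only one we know of, approximates each unit's entire response function. It places these functions in a space with the uniform metric and checks that the resulting random element is measurable. It then extracts compact sets by Lusin's theorem, quantizes them, obtains almost-sure convergence by Borel--Cantelli, and passes to the limit through the renderer. The theorem, however, compares distributions under one treatment value at a time. That is much less demanding, as an example shows.

\medskip\noindent
\textbf{Example 1 (Random zigzag responses).} Let $\bU=(B_1,\dots,B_n)$ consist of $n\ge2$ independent fair bits. Treatments lie in $[0,1]$, and the natural treatment is $X=B_1$. The response $x\mapsto Y_x$ interpolates the bits linearly at equally spaced points from $0$ to $1$, and the image is the single pixel $I=Y$. Distinct responses are at uniform distance $1$. A quantizer with cells of diameter below $1$ therefore needs $2^{n-1}$ cells to cover half of the probability. Yet the image under any one intervention depends on at most two bits, as does the observed pair $(I,X)$. Among $d$ sampled bit strings, each pattern of two given bits has frequency within $1/(2\sqrt d)$ of $1/4$ on average. The sample thus reproduces each of these distributions with expected error $O(d^{-1/2})$, however large $n$ is. \hfill$\blacksquare$

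\medskip
The same reasoning works for every ASCM in the theorem, once the observed space is cut into finitely many small cells. We make two contributions. \emph{(1)~A proof by sampling.} We derive the theorem from the variance of a sample mean, Tonelli's theorem, and an elementary coupling that we write out. \emph{(2)~A model-independent number of states.} With no additional steps, the proof gives a uniform confounder whose size does not depend on the causal mechanisms or the exogenous space. The tools are classical. The sampling step is Maurey's empirical method \citep{pisier1981}, used much as \citet{newman1991} used sampling to reduce shared randomness, and the cell estimate is standard for empirical measures \citep{dudley1969,weed2019}. Our contribution is their application to this theorem. App.~\ref{app:related} discusses earlier work, and App.~\ref{app:proof} contains the complete proof.

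\subsection{Preliminaries}\label{sec:prelim}
We follow the conventions of \citet[Sec.~2 and App.~D.2]{chen2026}. Each endogenous variable $V$ takes values in a separable metric space $(\Omega_V,\rho_V)$ with its Borel sets, and structural functions are jointly measurable. The treatment domain $\Omega_X$ is either a subset of a Euclidean space, with $dx$ Lebesgue measure, or a finite set, with $dx$ counting measure. The observed space $\Omega=\Omega_I\times\Omega_X$ carries the metric $\rho_I+\rho_X$. For distributions $P,Q$ on a metric space, $W_1(P,Q)$ is the infimum of the expected distance over all couplings of $P$ and $Q$.

\section{Canonical Causal Models from Sampled Confounders}\label{sec:model}
An ASCM $\M$ compatible with the canonical diagram of \citet{chen2026} generates covariates $Z$, a treatment $X$, post-treatment attributes $Y$, and an image $I$ by
\begin{equation}\label{eq:ascm}
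Z\gets f_Z(\bU),\quad X\gets f_X(Z,\bU),\quad Y\gets f_Y(X,Z,\bU),\quad I\gets f_I(X,Y,Z,\Ns_I).
\end{equation}
The exogenous variable $\bU$ and the rendering noise $\Ns_I$ are independent. The intervention $\dox$ substitutes $X\gets x$ for the second assignment. When $(\bU,\Ns_I)=(u,e)$, the natural treatment, the potential outcome, and the potential image are
\[
X(u)=f_X(f_Z(u),u),\quad Y_x(u)=f_Y(x,f_Z(u),u),\quad I_x(u,e)=f_I(x,Y_x(u),f_Z(u),e).
\]
We write $P(I,X;\M)$ for the law of $(I,X)$ under Eq.~\eqref{eq:ascm}, and $P_x(I;\M)$ for the law of $I_x(\bU,\Ns_I)$. The three regularity assumptions are those of the original theorem.
\begin{itemize}
\item \textbf{(A1) Compactness.} Both $\Omega_I$ and $\Omega_X$ are compact.
\item \textbf{(A2) Continuous responses.} Each function $x\mapsto Y_x(u)$ is continuous.
\item \textbf{(A3) Continuous renderer.} Each function $(x,y,z)\mapsto f_I(x,y,z,e)$ is continuous.
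\end{itemize}

\subsection{Canonical Representation with Uniform Confounding}\label{sec:cascm}
We recall the approximating class, calling its confounder $J$ to distinguish it from $\bU$.

\begin{definition}[Canonical ASCM; \citealp{chen2026}]\label{def:cascm}
An ASCM obeying (A1)--(A3) is \emph{canonical} (a CASCM) if it has the form
\[
Z\gets g_Z(J,\Ns_Z),\quad X\gets g_X(Z,J,\Ns_X),\quad Y\gets g_Y(X,Z,J,\Ns_Y),\quad I\gets g_I(X,Y,Z,\Ns_I),
\]
where (i)~$J$ takes values in a finite set $\{1,\dots,d\}$; (ii)~$g_Z,g_X,g_Y$ are continuous; and (iii)~$J,\Ns_Z,\Ns_X,\Ns_Y,\Ns_I$ are mutually independent.
\end{definition}

Three quantities control the number of states, and all are determined by the observed domains. Let $D$ be the diameter of $\Omega$, let $L=1+\int_{\Omega_X}dx$, and let $k(\delta)$ be the least number of Borel sets of diameter at most $\delta>0$ that partition $\Omega$. They are finite by (A1).

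\begin{theorem}[Augmented Causal Approximation by Sampling]\label{thm:approx}
Let $\M$ be an ASCM of the form \eqref{eq:ascm} satisfying (A1)--(A3), with $\bU$ taking values in any measurable space. Given $\epsilon>0$, some CASCM $\N$ with the same endogenous domains, renderer, and rendering noise satisfies
\begin{equation}\label{eq:approx}
W_1\bigl(P(I,X;\M),P(I,X;\N)\bigr)+\int_{\Omega_X}W_1\bigl(P_x(I;\M),P_x(I;\N)\bigr)\,dx<\epsilon .
\end{equation}
Its confounder can be taken uniform on $\{1,\dots,d\}$, for any integer
\begin{equation}\label{eq:d}
d>k\Bigl(\frac{\epsilon}{2L}\Bigr)\cdot\frac{D^2L^2}{\epsilon^2}.
\end{equation}
\end{theorem}

Thm.~2.2 of \citet{chen2026} assumes that $\bU$ lies in a Borel subset of $\mathbb R^m$ and asserts that some CASCM makes both terms of Eq.~\eqref{eq:approx} smaller than $\epsilon$. It is therefore contained in Thm.~\ref{thm:approx}. The proof (App.~\ref{app:proof}) restricts $\M$ to $d$ sampled units. Under observation, and under each intervention, the masses of $k$ fixed cells of $\Omega$ are then off by at most $\sqrt{k/d}$ in total, on average over the sample. This bound does not depend on $x$, so it can be integrated over $x$ before the sample is chosen.

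\section{Conclusion}\label{sec:conclusion}
Every distribution in the causal approximation theorem is an average over the same exogenous variable. One sample of that variable approximates these averages together, and a model with finitely many units is already canonical. This proves the theorem of \citet{chen2026} without approximating any individual response function. We have not determined the smallest number of states that suffices.

\appendix

\section{Related Work}\label{app:related}

\textbf{Finite confounders for discrete variables.}
For finite observed domains, \citet{rosset2018} use Carath\'eodory's theorem to reproduce an observational distribution with finitely many latent states, and \citet{zhang2022} preserve all counterfactual distributions. \citet{fraser2019} bounds the observational error incurred when finite latent variables are replaced by uniform ones. Thm.~\ref{thm:approx} has a similar conclusion for a single confounder, with continuous variables and a continuum of interventions.

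\medskip\noindent
\textbf{Approximation of continuous causal models.}
\citet{tan2024} approximate Lipschitz causal models by neural ones in Wasserstein distance. \citet{zhang2026} discretize the exogenous domain through simple functions, targeting the observational law and conditional treatment effects. The closest work is \citet{chen2026}, to whom the theorem and the model class are due. We also borrow the form of their finite model, in which each state stores a covariate value, a natural treatment, and a response function. We differ in how the states are chosen and how the error is bounded, and we invoke none of their results.

\medskip\noindent
\textbf{Sampling arguments.}
Replacing a mixture by an average of independently drawn components, and controlling the error by a second moment, is Maurey's method \citep{pisier1981}. \citet{newman1991} replaces the shared random string of a communication protocol by a uniform choice from a sampled list. A confounder plays the part of that string here. In causal inference, \citet{gunsilius2019} samples response paths to approximate the infinite-dimensional programs that bound effects in instrumental variable models.

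\medskip\noindent
\textbf{Empirical measures.}
Bounding the error of an empirical measure through the masses of small cells goes back at least to \citet{dudley1969}. Lem.~\ref{lem:cells} is the one-scale case of a standard transport construction \citep{boissard2014,weed2019}, and Eq.~\eqref{eq:var} is the usual accompanying estimate, with cell indicators replaced by conditional probabilities.

\section{Proof of Thm.~\ref{thm:approx}}\label{app:proof}

We attach a CASCM to every finite list of units, bound $W_1$ by cell masses, and then choose the list at random. Note first that the integral in Eq.~\eqref{eq:approx} is well defined. In any model satisfying (A1)--(A3), bounded convergence gives $W_1(P_x(I),P_{x'}(I))\le\E\,\rho_I(I_x,I_{x'})\to0$ as $x'\to x$, so the integrand is continuous.

\paragraph{The model of a list.}
Given values $u_1,\dots,u_d$ of $\bU$, let $J$ be uniform on $\{1,\dots,d\}$ and independent of $\Ns_I$. Define $\N$ by
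\begin{equation}\label{eq:list}
Z\gets f_Z(u_J),\quad X\gets X(u_J),\quad Y\gets f_Y(X,f_Z(u_J),u_J),\quad I\gets f_I(X,Y,Z,\Ns_I).
\end{equation}
For each value of $J$, the first two mechanisms are constant and the third is a continuous function of $X$ alone, by (A2). The domains and the renderer are unchanged. Hence $\N$ is a CASCM, with constant noises $\Ns_Z,\Ns_X,\Ns_Y$. When $J=j$, it produces exactly what $\M$ produces when $\bU=u_j$, both without intervention and under every $\dox$.

\begin{lemma}[Transport within cells]\label{lem:cells}
Let $A_1,\dots,A_k$ be a Borel partition of $\Omega$ into sets of diameter at most $\delta$. Any distributions $P,Q$ on $\Omega$ satisfy
\[
W_1(P,Q)\le\delta+\frac D2\sum_{\ell=1}^k|P(A_\ell)-Q(A_\ell)|.
\]
\end{lemma}

\begin{proof}
Put $m_\ell=\min\{P(A_\ell),Q(A_\ell)\}$ and $\pi=\sum_{\ell:\,m_\ell>0}m_\ell\,P(\cdot\mid A_\ell)\otimes Q(\cdot\mid A_\ell)$. Subtracting the marginals of $\pi$ from $P$ and $Q$ leaves nonnegative measures $P'$ and $Q'$, each of mass $t=1-\sum_\ell m_\ell=\frac12\sum_\ell|P(A_\ell)-Q(A_\ell)|$. Then $\pi+t^{-1}P'\otimes Q'$, or $\pi$ itself if $t=0$, couples $P$ and $Q$ at cost at most $\delta+Dt$.
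\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:approx}]
Set $\delta=\epsilon/(2L)$, fix a partition as in Lem.~\ref{lem:cells} with $k=k(\delta)$ cells, and let $d$ satisfy Eq.~\eqref{eq:d}.

We first express the cell masses as averages. A \emph{regime} $r$ is either the symbol $\obs$, for no intervention, or a value $x\in\Omega_X$, for $\dox$. Let $\nu$ be the measure on regimes that gives $\obs$ mass one and equals $dx$ on $\Omega_X$. Its total mass is $L$. Let $\mu_r$ and $\hat\mu_r$ be the laws of $(I,X)$ in regime $r$ under $\M$ and under the model $\N$ of Eq.~\eqref{eq:list}. In regime $x$ both models have $X=x$, so the left side of Eq.~\eqref{eq:approx} equals $\int W_1(\mu_r,\hat\mu_r)\,d\nu(r)$. Define
\[
p_{x,\ell}(u)=P\bigl((I_x(u,\Ns_I),x)\in A_\ell\bigr),\qquad p_{\obs,\ell}(u)=p_{X(u),\ell}(u).
\]
These functions are jointly measurable in the regime and $u$, by Tonelli's theorem. Since $\Ns_I$ is independent of the confounder in both models,
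\[
\mu_r(A_\ell)=\E\,p_{r,\ell}(\bU),\qquad \hat\mu_r(A_\ell)=\frac1d\sum_{j=1}^d p_{r,\ell}(u_j).
\]

We now draw $u_1,\dots,u_d$ independently from $P(\bU)$. Then $\hat\mu_r(A_\ell)$ is an average of $d$ i.i.d.\ variables with mean $\mu_r(A_\ell)$. They lie in $[0,1]$, so each has variance at most $\mu_r(A_\ell)$. Write $\Delta_r=\sum_\ell|\hat\mu_r(A_\ell)-\mu_r(A_\ell)|$. Two uses of the Cauchy--Schwarz inequality give, for every $r$,
\begin{equation}\label{eq:var}
\E\,\Delta_r\le\sum_{\ell=1}^k\sqrt{\mu_r(A_\ell)/d}\le\sqrt{k/d}.
\end{equation}

Finally, Tonelli's theorem gives $\E\int\Delta_r\,d\nu(r)\le L\sqrt{k/d}$, so some list has $\int\Delta_r\,d\nu(r)\le L\sqrt{k/d}$. For the CASCM of that list, Lem.~\ref{lem:cells} and Eq.~\eqref{eq:d} yield
\[
\int W_1(\mu_r,\hat\mu_r)\,d\nu(r)\le L\delta+\frac{DL}{2}\sqrt{k/d}<\frac\epsilon2+\frac\epsilon2=\epsilon. \qedhere
\]
\end{proof}

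\section{Common Questions}\label{app:qa}
The proof above does not rely on anything in this appendix.

\begin{enumerate}
\item \textbf{Where is continuity used?}\\
(A2) and (A3) ensure that the model of a list meets Def.~\ref{def:cascm} and that the integrand in Eq.~\eqref{eq:approx} is measurable. The error estimate uses neither. This is why $d$ does not depend on how fast the responses oscillate.

\item \textbf{Can sampling control every treatment value at once?}\\
Yes, if $d$ may depend on $\M$. The original proof gives convergence at each $x$, although the theorem does not assert it, and sampling recovers this uniformly in $x$. Let
\[
\omega_\eta(u)=\E\sup_{\rho_X(x,x')<\eta}\rho_I\bigl(I_x(u,\Ns_I),I_{x'}(u,\Ns_I)\bigr).
\]
By continuity, the supremum can be taken over a countable dense set, so it is measurable. Uniform continuity and bounded convergence give an $\eta>0$ with $\E\,\omega_\eta(\bU)<\epsilon/4$. Choose a finite set $F\subseteq\Omega_X$ whose open $\eta$-balls cover $\Omega_X$, and take any $\delta>0$ and $k=k(\delta)$. Moving $x$ to a nearby point of $F$ in both models and applying Lem.~\ref{lem:cells} gives
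\[
W_1(\mu_{\obs},\hat\mu_{\obs})+\sup_x W_1(\mu_x,\hat\mu_x)
\le\E\,\omega_\eta(\bU)+\frac1d\sum_{j=1}^d\omega_\eta(u_j)+\sum_{r\in F\cup\{\obs\}}\Bigl(\delta+\frac D2\Delta_r\Bigr).
\]
By Eq.~\eqref{eq:var}, the right side has mean below $\epsilon/2+(|F|+1)(\delta+\frac D2\sqrt{k/d})$. Taking $\delta$ small and then $d$ large, some list makes the left side smaller than $\epsilon$.

\item \textbf{What does the proof not provide?}\\
It does not couple the latent attributes of the two models almost surely, as Lem.~D.1 of \citet{chen2026} does. That coupling is an intermediate step of their argument and is not part of the theorem. Like their result, ours concerns interventions on $X$ only. It is also an existence statement: the list is drawn from the unknown $P(\bU)$, and the bound in Eq.~\eqref{eq:d} is typically exponential in the number of pixels.
\end{enumerate}

\end{document}
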